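# Evolutionary Multitasking Based on Position-Dependent Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—A central claim of evolutionary multitasking is that local convexity in some tasks can lead other tasks out of local optima. The existing proof for non-convex tasks assumes that their sum is strongly convex, so one known combination is helpful everywhere. In this paper the helpful combination is unknown and may change arbitrarily from point to point. We assume only that the gradient of a hidden convex Lipschitz function lies almost everywhere in the span of the $n$ task gradients. We prove that $d\exp((n\log(2/\varepsilon))^{O(n^2)})$ gradient queries in dimension $d$ produce a list containing an $\varepsilon$-minimizer of that function. For fixed $n$ this is linear in $d$ and quasi-polynomial in $1/\varepsilon$. The bound concerns queries, not running time. For non-smooth Lipschitz tasks and $n\ge4$, no polynomial bound is possible, and the degree of the quasi-polynomial must grow with $n$. For two smooth tasks with a common optimum, convex weights, and a smooth strongly convex hidden function, a finite-population algorithm converges linearly to the global optimum in polynomial time.**

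***Index Terms*—Evolutionary multitasking, knowledge transfer, non-convex optimization, query complexity, convergence analysis.**

## I. INTRODUCTION

Evolutionary multitasking (EMT) treats several optimization tasks with one population, so that progress on one task can serve another [1]. Its theory is still limited. Bali *et al.* [2] analyzed a probabilistic model of the population. Bai *et al.* [3] proved convergence of multitask gradient descent for convex tasks.

Liu *et al.* [4] obtained a guarantee for non-convex tasks. They showed that diffusion gradient descent converges geometrically to a neighborhood of the optima if the tasks are smooth and their sum is strongly convex. They interpreted this as crossover combining the local convexity of different tasks.

That interpretation goes further than the theorem. If the sum is convex, descent on the sum already solves the problem, and the algorithm never has to decide which task to trust. In general one task may help in one region and mislead in the next. An algorithm that sees conflicting gradients does not know how to combine them, and it cannot evaluate the convex landscape to check its choice. Trying all combinations at every step of a subgradient method costs $\exp(O(n\varepsilon^{-2}\log(1/\varepsilon)))$ queries. Grid search is exponential in $d$.

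Several related lines of work address different models. Efroni *et al.* [5] use position-dependent weights, computed from Hessians, for convex tasks with a common optimum. Charikar *et al.* [6] return a list of solutions when a fixed unknown subset of convex losses is trustworthy. Ar *et al.* [7] reconstruct algebraic functions from a black box that switches among them. In our setting the tasks are non-convex, no task is trustworthy everywhere, and each query leaves a continuum of possible gradients. We know of no earlier bound for it that is subexponential in both $d$ and $1/\varepsilon$.

The contributions are as follows.

- For every fixed number of tasks, quasi-polynomially many queries suffice whenever the task gradients span the gradient of a convex Lipschitz function (Theorem 1). The weights may be unbounded, negative, and discontinuous.
- For two smooth tasks with a common optimum, convex weights, and a smooth strongly convex hidden function, a new crossover gives linear convergence in polynomial time (Theorem 2).
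- For $n\ge4$ non-smooth tasks, quasi-polynomial cost is necessary, even if the tasks share their optimum (Theorem 3).

Section II gives the setting and Section III states the results. Sections IV–VI prove them, and Section VII concludes.

## II. PRELIMINARIES

The tasks $f_1,\dots,f_n$ are defined on the unit ball of $\mathbb R^d$. The search space $\Theta$ is the concentric ball of radius $1/2$. A *query* at $z$ returns the values of all tasks and their gradients, where these exist. The centroid of a finite set $S$ is $m(S)$. Constants in $O(\cdot)$ are absolute.

**Assumption 1.** *There is a convex 1-Lipschitz function $G$ on the unit ball such that, for almost every $z$, all tasks are differentiable at $z$ and*
$$\nabla G(z)\in\operatorname{span}\{\nabla f_1(z),\dots,\nabla f_n(z)\}.$$

We call $G$ the *guide* and write $G^*=\min_\Theta G$. The algorithm has no access to $G$ or to the weights.

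**Remark 1.** *(Scope)* Up to scaling, Assumption 1 holds in each of the following cases.

1. The sum of the tasks is convex and the tasks are smooth, as in [4].
2. The tasks are Lipschitz, and at every point some task agrees with $G$.
3. The tasks are smooth, and $\Phi(f_1,\dots,f_n)$ is convex for some unknown smooth $\Phi$.

The two-task result uses a stronger hypothesis, on all of $\mathbb R^d$.

**Assumption 2.** *The functions $f_1,f_2,G$ have $L$-Lipschitz gradients, and $G$ is $\mu$-strongly convex. For every $z$, $\nabla G(z)$ is a convex combination of $\nabla f_1(z)$ and $\nabla f_2(z)$. The tasks have a common global minimizer $x^*$.*

Under Assumption 2, $\nabla G(x^*)=0$, so $x^*$ also minimizes $G$. Put $\kappa=L/\mu$.

## III. COMPLEXITY OF KNOWLEDGE TRANSFER

**Theorem 1.** *Under Assumption 1, for $0<\varepsilon<1/2$, Algorithm 1 makes at most*
$$d\,\exp\!\big((n\log(2/\varepsilon))^{O(n^2)}\big)$$
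*queries and returns a list of at most that many points. With probability one, the list contains $x\in\Theta$ with $G(x)\le G^*+\varepsilon$.*

**Remark 2.** *(Convergence)* A list is needed because several guides may fit the same tasks. For similar tasks, fitness selects from it.

Suppose that each $f_i$ has an $L$-Lipschitz gradient and a global minimizer $x_i^*\in\Theta$. Suppose also that $G$ is $\mu$-strongly convex and that the weights are convex. Let $x^*$ minimize $G$ on $\Theta$, and put $\Delta=\max_{i,j}\|x_i^*-x_j^*\|$. Then $G$ has a subgradient of norm at most $L\Delta$ at $x_i^*$, so $\|x^*-x_i^*\|\le L\Delta/\mu$. The point $\hat x_i$ of the list with least $f_i$ therefore satisfies
$$f_i(\hat x_i)-f_i(x_i^*)\le 2L\varepsilon/\mu+L^3\Delta^2/\mu^2 .$$
This has the form of the guarantee in [4], without any fixed convex combination.

**Theorem 2.** *Under Assumption 2, given $x_0$ with $\|x_0-x^*\|\le R$ and $0<\varepsilon\le R/2$, repeated use of Algorithm 2 finds $x$ with $\|x-x^*\|\le\varepsilon$ using $(2\kappa)^{O(1)}\log(R/\varepsilon)$ queries. The population has size $(2\kappa)^{O(1)}$, and the number of arithmetic operations is $d\,(2\kappa)^{O(1)}\log(R/\varepsilon)$.*

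**Theorem 3.** *For every $n\ge4$ there is $c_n>0$ such that, for all sufficiently small $\varepsilon$, the following holds in some dimension $d\le(\log(1/\varepsilon))^{O(n)}$. On some family of instances satisfying Assumption 1, every randomized algorithm needs*
$$\exp\!\Big(c_n\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{n-2}\Big)$$
*queries to output, with probability at least $1/2$, a list containing an $\varepsilon$-minimizer of $G$ or of any task. Output points count as queries. In each instance the tasks are Lipschitz and share a global minimizer, and at every point some task equals $G$.*

**Remark 3.** *(Interpretability)* Theorems 1 and 3 show that, for each fixed $n\ge4$, the worst-case price of not knowing where each task helps is quasi-polynomial. The reason is a rank constraint. A long history of unresolved conflicts can be recombined into one point at which the competing explanations need $n+1$ independent gradients. The tasks supply only $n$.

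## IV. PROPOSED ALGORITHM FOR $n$ TASKS

### A. Overall framework

The algorithm eliminates candidates in the manner of the center-of-gravity method [8]. Let $\delta=\varepsilon/3$. The parameters $\rho<\delta$ and $T$ are fixed in Section IV-B.

To *probe* $x\in\Theta$ is to query a uniformly random point within distance $\rho/2$ of $x$. Let $V(x)$ be the span of the returned gradients. No point is probed twice.

Partition $V(x)$ into cubes of side $\rho/\sqrt n$. Orthogonal projection onto $V(x)$ then divides any finite $S\subset\Theta$ into at most $N=(\lceil\sqrt n/\rho\rceil+1)^n$ *cells*. A cell is *heavy* if it has at least $\rho|S|/N$ members. The other cells together hold at most $\rho|S|$ members.

An affine function $\ell$ with slope in $V(x)$ of norm at most 1 varies by at most $\rho$ on a cell and by at most 1 on $\Theta$. Hence
$$\ell\ge\ell(m(S))-2\rho\quad\text{on some heavy cell of }S.\tag{1}$$

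A *lineage* of a population $Y$ starts with $S^0=Y$. Each step $k=1,\dots,T$ has two parts.

- **Crossover.** Probe a convex combination $x$ of $m(S^0),\dots,m(S^{k-1})$ whose weights are multiples of $1/Q$, where $Q=\lceil T/\rho\rceil$.
- **Selection.** Let $S^k$ be a heavy cell, at $x$, of one of $S^0,\dots,S^{k-1}$.

There are at most $((Q+1)^TTN)^T$ lineages. Every set in them has at least $\beta|Y|$ members, where $\beta=(\rho/N)^T$.

An *explanation* assigns to each probed point $x$ an affine function $\ell_x$, with slope in $V(x)$ of norm at most 1, such that
$$\ell_x\le1\text{ on }\Theta,\qquad \ell_x(x)\ge\delta,\qquad \ell_{x'}(x)\le\ell_x(x)+\rho\tag{2}$$
for all probed $x,x'$. It *supports* $y$ if $\ell_x(y)\le0$ for every probed $x$.

> **Algorithm 1** Lineage Elimination
>
> 1: Let $Y$ be a $\delta$-net of $\Theta$ with $|Y|\le(1+1/\delta)^d$
>
> 2: **while** $Y\neq\emptyset$ **do**
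>
> 3: &emsp;Generate all lineages of $Y$, probing their points
>
> 4: &emsp;Delete every $y\in Y$ that no explanation supports
>
> 5: **return** all probed points

**Proposition 1.** *Whatever the subspaces $V(x)$ are, each generation deletes every member of some set in some lineage.*

*Proof of Theorem 1.* By Proposition 1, each generation deletes a fraction at least $\beta$ of $Y$. There are thus at most $1+\beta^{-1}d\ln(1+1/\delta)$ generations. The parameters below give the stated number of queries.

Suppose that $G(x)>G^*+3\delta$ at every probed point. Let $\ell_x$ be the tangent of $G-G^*-\delta$ at the point queried for $x$. With probability one, its slope lies in $V(x)$. Since
$$\ell_x\le G-G^*-\delta,\qquad \ell_x(x)\ge G(x)-G^*-\delta-\rho,$$
these functions satisfy (2). They support the net point nearest a minimizer of $G$. That point is never deleted, which contradicts termination. ∎

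### B. Parameters and envelopes

Put $r=n+1$ and $c=1/(16n)$. Let $K_0$ be the least integer with $(1-c/4)^{K_0}\le\delta/2$, and set
$$K=K_0+5r,\qquad \Gamma=\frac{80rK}{c},\qquad \eta=\frac{c}{32r(4\Gamma)^r},\qquad \rho=\frac{\eta\delta}{100\cdot4^r},$$
$$\sigma=3\cdot4^r\rho,\qquad J=\lceil4(K+1)^r\eta^{-1}\ln(4/\delta)\rceil,\qquad T=(K(J+2))^r+1 .$$
Then $K=O(n\log(2/\varepsilon))$ and $T=(n\log(2/\varepsilon))^{O(n^2)}$.

For the rest of this section, suppose that Proposition 1 fails in some generation. Every set in every lineage then has a supported member. We construct one lineage that leads to a contradiction. The sets constructed so far are called *available*.

Work in $\mathbb R^d\times\mathbb R\times\mathbb R$. Identify a point $x$ with $(x,1,0)$, and put $o=(0,0,1)$. The middle coordinate of a vector $X$ is its *weight* $s(X)$. Extend each affine $\ell$ linearly by setting $\ell(o)=1$.

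For a set $S$ in a lineage, define the *envelope*
$$U_S(X)=\max\ell_x(X),$$
where the maximum is over all probed $x$ and all explanations supporting a member of $S$. These explanations form a nonempty compact set. The function $U_S$ is sublinear, increases with $S$, and is at most 1 on $\Theta$.

Call $X$ *null for $S$* if $U_S(X)\le0$. Null vectors form a convex cone, and they remain null for subsets of $S$.

Let $X=sx+po$, where $1\le s\le4^r$ and $x$ is a convex combination of available centroids. To probe $X$ means to probe a permitted crossover point $x'$ within distance $\rho$ of $x$.

Choose an explanation attaining $U_S(X)$, and let $\ell=\ell_{x'}$. By (2) and the bound on slopes,
$$\ell\le U_S,\qquad \ell(X)\ge U_S(X)-\sigma,\qquad \ell(y)\le0\ \text{ for some }y\in S.\tag{3}$$
We call $\ell$ a *tangent* of $U_S$ at $X$. Its slope lies in $V(x')$.

### C. Frames

We maintain a stack of at most $r$ *frames*. Frame $i$ consists of an available set $S_i$, a point $\xi_i$, and a counter $k_i\ge0$. Put
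$$t_i=1+k_i/K,\qquad e_i=(1-c/4)^{k_i}.$$
Starting from $A_1=B_1=0$, define
$$A_{i+1}=A_i+t_iB_i,\qquad P_i=A_{i+1}+\xi_i-e_io,\qquad B_{i+1}=P_i+B_i/K.\tag{4}$$

The stack satisfies the following invariants.

1. $S_1\supseteq S_2\supseteq\cdots$, and $P_i$ is null for $S_i$.
2. $k_1\le K_0$ and $k_i\le k_{i-1}+5$.
3. $\xi_i$ is a convex combination of centroids of available subsets of the set with which frame $i$ was opened.

The vectors $A_{i+1}$ and $B_{i+1}$ are nonnegative combinations of $P_1,\dots,P_i$, so they are null for $S_i$. The second invariant gives
$$1\le t_i\le2,\qquad e_i\ge\delta/4,\qquad e_j\le2^{i-j}e_i\quad(j\le i).$$
Consequently $\sigma\le\eta e_i/8$ and $\rho\le\eta e_i/400$. Induction in (4) gives $s(A_i)+3s(B_i)+1\le4^{i-1}$, so all probes below have weight at most $4^r$.

To *open* frame $i$ with a set $S$, take $S_i=S$, $\xi_i=m(S)$, and $k_i=0$. Then $P_i$ is null, because $A_{i+1}$ is null and $U_S(\xi_i)\le1=e_i$.

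For $u\ge0$ and a point $\zeta$, definition (4) gives the identity
$$\frac{A_{i+1}+uB_{i+1}+\zeta}{1+u}=A_i+\Big(t_i+\frac{u}{K(1+u)}\Big)B_i+\frac{u\xi_i+\zeta}{1+u}-\frac{ue_i}{1+u}\,o.\tag{5}$$

### D. Three operations

**Lemma 1 (improvement).** *Suppose that $C\subseteq S_i$, $1\le u\le3$, and*
$$U_C(A_{i+1}+uB_{i+1}+\zeta)\le(1-c)e_i .$$
*Replace $(S_i,\xi_i,k_i)$ by $(C,(u\xi_i+\zeta)/(1+u),k_i+1)$. Then the new $P_i$ is null for $C$.*

*Proof.* Apply $U_C$ to (5). Add a nonnegative multiple of the null vector $B_i$ to raise its coefficient to $t_i+1/K$. This gives
$$U_C\Big(A_i+(t_i+1/K)B_i+\frac{u\xi_i+\zeta}{1+u}\Big)\le\frac{u+1-c}{1+u}\,e_i\le(1-c/4)e_i.\qquad∎$$

**Lemma 2 (separation).** *One lineage step either permits an improvement of frame $i$, or yields a set $C_i\subseteq S_i$ such that*
$$L_i(u):=\min_{\zeta\in\operatorname{conv}C_i}U_{S_i}(A_{i+1}+uB_{i+1}+\zeta)\ge(1+c)e_i\qquad(1\le u\le3).\tag{6}$$

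*Proof.* Write $S=S_i$, $e=e_i$, and $m=m(S)$. Probe $Z=A_{i+1}+3B_{i+1}+m$. If a heavy cell $C$ of $S$ has $U_C(Z)\le(1-c)e$, select it and apply Lemma 1.

Otherwise, take a tangent $\ell_C$ of $U_C$ at $Z$ for every heavy cell $C$. Nullity gives
$$\ell_C(m)\ge\ell_C(Z)\ge(1-c)e-\sigma .$$
By (3), $\ell_C\le\rho$ on $C$. Hence
$$\ell_C(y-m)\le-3e/4\qquad(y\in C).\tag{7}$$

We claim that there are heavy cells $C,C'$ with $\ell_C(y-m)\ge3ce$ for all $y\in C'$. Suppose not. For each heavy $C$, the positive part of $\ell_C(y-m)$ then has mean at most $3ce+2\rho\le4ce$ over $S$. Since $\ell_C(y-m)$ has mean zero, its absolute value has mean at most $8ce$.

Define a matrix indexed by $S\times S$. If $y$ lies in a heavy cell $C$, its $(y,y')$ entry is $\ell_C(y'-m)/|S|$. The other rows are zero. All slopes lie in one subspace of dimension at most $n$, so the matrix has rank at most $n$. Its absolute row sums, and hence the moduli of its eigenvalues, are at most $8ce$. Its trace therefore has modulus at most $8nce=e/2$.

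By (7), however, the trace is at most $-(1-\rho)3e/4<-e/2$. This proves the claim.

Select $C_i=C'$. For $y\in C'$ and $u\le3$, nullity of $B_{i+1}$ gives
$$\ell_C(A_{i+1}+uB_{i+1}+y)\ge\ell_C(Z)+3ce\ge(1+c)e .$$
Since $\ell_C\le U_S$, inequality (6) follows. ∎

A frame equipped with such a set $C_i$ is *separated*. Frame $i+1$ will always be opened with $C_i$. Shrinking $C_i$ cannot decrease any $L_i(u)$, and $L_i(u)\le1$ always holds.

**Lemma 3 (rank test).** *Suppose that all $r$ frames are separated. One lineage step shrinks some $C_i$ so that $L_i(u_i)$ grows by a factor at least $1+\eta/2$. Here $u_i\in[1,3]$ depends only on $i$ and the counters $k_{i+1},\dots,k_r$.*

*Proof.* Put $\xi_{r+1}=\zeta_r=m(C_r)$ and $u_r=1$. For $i=r,\dots,2$, define
$$u_{i-1}=t_i+\frac{u_i}{K(1+u_i)},\qquad \zeta_{i-1}=\frac{u_i\xi_i+\zeta_i}{1+u_i}.$$
Then $u_i\in[1,3]$. Also, $\zeta_i\in\operatorname{conv}C_i$ is a convex combination of $\xi_{i+1},\dots,\xi_{r+1}$ with all weights at least $4^{-r}$.

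Let $X_i=A_{i+1}+u_iB_{i+1}+\zeta_i$. By (5), these vectors differ only by positive factors and multiples of $o$. One probe therefore serves all of them.

Let $\ell_i$ be a tangent of $U_{S_i}$ at $X_i$, and put $a_i=\ell_i(A_{i+1}+\zeta_i)$. Since $\ell_i(B_{i+1})\le0$, relations (3) and (6) give
$$a_i\ge\ell_i(X_i)\ge L_i(u_i)-\sigma\ge(1+c/2)e_i .\tag{8}$$
Moreover $-u_i\ell_i(B_{i+1})=a_i-\ell_i(X_i)\le a_i$, so
$$|\ell_i(B_{i+1})|\le a_i .\tag{9}$$

*Case 1: $\ell_i(\xi_k-\zeta_i)>\eta a_i$ for some $k>i$.* The point $\xi_k$ is a convex combination of centroids of available subsets of $C_i$. One such subset $D$ therefore has $\ell_i(m(D)-\zeta_i)>\eta a_i$.

Replace $C_i$ by the heavy cell of $D$ given by (1). By (8), the new value of $L_i(u_i)$ is at least
$$\ell_i(X_i)+\eta a_i-2\rho\ge(1+\eta)(L_i(u_i)-\sigma)-2\rho\ge(1+\eta/2)L_i(u_i),$$
where $L_i$ on the right is the old value.

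*Case 2: there is no such pair $(i,k)$.* We show that this is impossible. For each $i$, the numbers $\ell_i(\xi_k-\zeta_i)$ with $k>i$ have weighted mean zero, with weights at least $4^{-r}$. Hence they all have modulus at most $4^r\eta a_i$.

Consider the $r\times r$ matrix
$$M_{ij}=\ell_i(\xi_{j+1}-\xi_j)/a_i .$$

Above the diagonal, $|M_{ij}|\le2\cdot4^r\eta$.

On the diagonal, nullity of $P_i$ gives $\ell_i(A_{i+1}+\xi_i)\le e_i$. By (8),
$$M_{ii}\ge1-e_i/a_i-4^r\eta\ge c/4 .$$

Below the diagonal, use $B_{k+1}=P_k+B_k/K$. For $k\le i$, the function $\ell_i$ is nonpositive on both summands. Starting from (9), we obtain
$$|\ell_i(P_k)|\le|\ell_i(B_{k+1})|\le K^{i-k}a_i\qquad(k\le i).$$
By (4),
$$\xi_{j+1}-\xi_j=P_{j+1}-P_j-t_{j+1}B_{j+1}+(e_{j+1}-e_j)o .$$
For $j<i$ we have $|e_{j+1}-e_j|\le2^{i-j}e_i\le K^{i-j}a_i$. Therefore $|M_{ij}|\le5K^{i-j}$.

The similar matrix $(\Gamma^{j-i}M_{ij})$ has diagonal entries at least $c/4$. Its other entries have modulus at most $c/(16r)$. It is strictly diagonally dominant, so $M$ has rank $r=n+1$.

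But the vectors $\xi_{j+1}-\xi_j$ are differences of points, so $M$ depends only on the slopes of the $\ell_i$. These slopes lie in one subspace of dimension at most $n$, a contradiction. ∎

### E. Proof of Proposition 1

Open frame 1 with $Y$. Repeatedly apply the first applicable rule to the top frame $i$.

1. If $i=1$ and $k_1=K_0$, stop.
2. If $i>1$ and $k_i=k_{i-1}+5$, remove frame $i$ and improve frame $i-1$ with $(C,u,\zeta)=(S_i,t_i,\xi_i)$. Lemma 1 applies because $P_i$ is null and $e_i=(1-c/4)^5e_{i-1}\le(1-c)e_{i-1}$.
3. If frame $i$ is not separated, apply Lemma 2.
4. If $i<r$, open frame $i+1$ with $C_i$.
5. Apply Lemma 3, and discard all frames above the one whose set was shrunk.

An improvement cancels the separation of the improved frame. All the invariants are preserved.

Consider frame $i$ between two improvements. The number $u_i$ takes at most $(K+1)^r$ values, and each $L_i(u_i)$ stays in $[\delta/4,1]$. Rule 5 therefore shrinks $C_i$ at most $J$ times. The period contains one separation step and at most $J+1$ lifetimes of frame $i+1$. If $i=r$, it contains at most $J$ rank tests in their place.

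Each frame has at most $K$ such periods. The process thus stops within $(K(J+2))^r=T-1$ lineage steps.

At that time $P_1=\xi_1-e_1o$ is null, so $U_{S_1}(\xi_1)\le e_1\le\delta/2$. Use the last step to probe $\xi_1$. By (2), $U_{S_1}(\xi_1)\ge\delta-\rho>\delta/2$. This contradiction proves Proposition 1. ∎

## V. PROPOSED ALGORITHM FOR TWO TASKS

With two smooth tasks, crossover can certify descent of $G$ without identifying the weights. Rescale so that $L=R=1$ and $\mu=1/\kappa$. Let $\mathcal B$ be the unit ball about $x_0$. Put $q=f_2-f_1$ and $h=1/\lceil16\kappa\rceil$.

### A. Certified crossover

**Lemma 4.** *Let $D=\|a-b\|>0$, and suppose that $|q(a)-q(b)|\le\mu D^2/8$. With $O(\kappa)$ queries, one can identify one of $a,b$ and a point of $[a,b]$ at which $G$ is smaller than at that parent by at least $\mu D^2h^2/4$.*

*Proof.* Put $x_t=a+t(b-a)$ and $\varphi_i(t)=f_i(x_t)$. Query $t=h,2h,\dots,1-h$.

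Suppose that both $\varphi_i'(t)\le\mu D^2t/4$ at one of these points. By Assumption 2, the derivative of $G(x_t)$ obeys the same bound. Strong convexity gives
$$G(x_t)\le G(a)-\mu D^2t^2/4,$$
so $x_t$ improves $a$. Symmetrically, if both $\varphi_i'(t)\ge-\mu D^2(1-t)/4$, then $x_t$ improves $b$.

If neither test ever succeeds, then $|\varphi_2'-\varphi_1'|>\mu D^2/4$ on the grid. This difference is $2D^2$-Lipschitz, so its modulus exceeds $\mu D^2/8$ throughout $[0,1]$. It therefore has constant sign. Integration contradicts the hypothesis on $q$. ∎

### B. Overall framework

Let $\nu=1/\lceil C_0\kappa^5\rceil$ for a sufficiently large absolute constant $C_0$. The *niche* of $x$ is $\lfloor8\kappa q(x)/\nu^2\rfloor$. Niches of this kind follow the grid archives of [9].

> **Algorithm 2** One Epoch of Certified Crossover
>
> 1: Start with the population $\{x_0\}$
>
> 2: **for** $\lceil\kappa\ln(64\kappa^3)\rceil$ generations **do**
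>
> 3: &emsp;Replace each $x$ by the projections onto $\mathcal B$ of $x-w\nabla f_1(x)-(1-w)\nabla f_2(x)$, for $w=0,\nu,\dots,1$; give each offspring rank 0
>
> 4: &emsp;**while** two individuals $a,b$ have the same niche and rank **do**
>
> 5: &emsp;&emsp;If $\|a-b\|\le\nu$, delete $b$ and increase the rank of $a$ by 1
>
> 6: &emsp;&emsp;Otherwise replace one parent using Lemma 4, keeping its rank
>
> 7: **return** the individual with least $f_1+f_2$

*Proof of Theorem 2.* On $\mathcal B$, each of $f_1,f_2,G$ has gradient norm at most 2 and exceeds its minimum by at most 2. There are thus at most $34\kappa/\nu^2$ niches.

If line 3 produces $M$ offspring, ranks never exceed $\log_2M$. At most $34\kappa\nu^{-2}(1+\log_2M)$ individuals survive. By induction, $M\le\nu^{-5}$ in every generation.

Every crossover lowers the value of $G$ at one individual by at least $\mu\nu^2h^2/4$. Hence an epoch takes $(2\kappa)^{O(1)}$ queries and vector operations.

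Let $g$ be the least value of $G-G(x^*)$ in the population. An exact projected gradient step on $G$ multiplies this gap by at most $1-\mu$. Some offspring lies within $4\nu$ of that step, which costs at most $8\nu$ in the value of $G$.

Now follow that offspring through lines 4–6, passing to $a$ whenever it is deleted as $b$. Crossover never increases its value. Each deletion costs at most $2\nu$ and raises the rank. Therefore
$$g_{\rm new}\le(1-\mu)g+\nu\big(8+10\log_2(1/\nu)\big).$$
Initially $g\le1/2$. For large $C_0$, the epoch ends with $g\le1/(16\kappa^3)$.

Some individual is then within squared distance $1/(8\kappa^2)$ of $x^*$. The returned point $x$ consequently satisfies
$$\sum_{i=1}^2\big(f_i(x)-f_i(x^*)\big)\le\frac1{8\kappa^2}.$$
Smoothness gives $\|\nabla f_i(x)\|\le1/(2\kappa)$ for both tasks, and hence for $G$. By strong convexity, $\|x-x^*\|\le1/2$. Each epoch halves the distance bound, and restarting proves the theorem. ∎

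## VI. LOWER BOUND

We construct many convex functions with disjoint near-optimal sets whose values can be covered by the same $n$ tasks.

### A. Weights

Put $k=n-2$ and take an integer $b\ge k$. List as $N_1<\dots<N_h$ the positive integers below $2^b$ having at most $k$ ones in binary. Then $\binom bk\le h\le(b+1)^k$. This numbering is related to the binomial transform of Bentley and Saxe [10].

Let $v_i$ be the position of the lowest one of $N_i$, counted from 0. Let $i^+$ be the first index after $i$ with a larger value of $v$, or $\infty$ if there is none.

If $i\le j<i^+$, then $N_i\le N_j<N_i+2^{v_i}$. Indeed, $N_i+2^{v_i}$ either equals $2^b$ or belongs to the list with a larger value of $v$. Thus $N_i$ is obtained from $N_j$ by clearing all bits below one of its ones. For each $j$, there are at most $k$ such indices $i$.

It follows that each $j$ lies in at most $k+1$ closed intervals $[i,i^+]$. Greedy coloring assigns colors $1,\dots,k+1$ to the indices so that intervals of the same color are disjoint.

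Set
$$\alpha=\frac1{16h^2},\qquad \Lambda=\frac{8(h+1)}{\alpha},\qquad w_i=\Lambda^{v_i}.$$

### B. Guides

Consider the binary tree of depth $h$. Write $z\preceq z'$ if $z$ is a prefix of $z'$.

Assign unit vectors $b_z$ to the nodes, with pairwise inner products of modulus at most $\alpha/(h+1)$. Normalized random sign vectors achieve this in dimension $d=O(h^7)$, by Hoeffding's inequality.

Work on the ball of radius $2(h+1)$. Put $m_z(x)=\langle b_z,x\rangle$. For non-root nodes $z$ and leaves $y$, define the convex functions
$$u_z=\max\Big\{0,\ \max_{z'\succeq z}m_{z'}-|z|\alpha\Big\},$$
$$\Pi=\max\Big\{0,\ 1-m_\emptyset-3\alpha,\ \max_{|z|<h}(m_z-m_{z0}-m_{z1}-3\alpha)\Big\},$$
$$H_y=\max\Big\{\Pi,\ \max_{z\not\preceq y}w_{|z|}u_z\Big\}.$$
The nonnegative function $H_y$ vanishes at $p_y=\sum_{z\preceq y}b_z$.

The sets $\Omega_y=\{H_y\le\alpha\}$ are disjoint. To see this, let $x\in\Omega_y$. Every node off the path to $y$ has $m_z\le(h+1)\alpha$. Also $m_\emptyset\ge1-4\alpha$, and $m_z$ loses at most $(h+5)\alpha$ at each step along the path. Hence $u_y\ge1-11h^2\alpha>\alpha$, so $H_{y'}(x)>\alpha$ for all $y'\ne y$.

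### C. Tasks

Put $a_i=\max_{|z|=i}u_z\le2(h+1)$. If $a_j>0$, then $a_i\ge\alpha$ for every $i<j$.

Let $\chi_i$ be $2-2a_{i^+}/\alpha$ clipped to $[0,1]$, with $\chi_i=1$ if $i^+=\infty$. Define
$$F_0=\min_yH_y,\qquad F_j=\max_{i\text{ of color }j}\chi_iw_ia_i\quad(1\le j\le k+1),$$
where an empty maximum is zero.

**Lemma 5.** *For every $x$ and $y$, $H_y(x)\in\{F_0(x),\dots,F_{k+1}(x)\}$.*

*Proof.* Suppose that $H_y(x)>F_0(x)=H_{y'}(x)$. Then $H_y=w_iu_z$ for some $z\not\preceq y$ of depth $i$. Every node whose weighted value exceeds $F_0$ lies on the path to $y'$. Hence $z\preceq y'$ and $u_z=a_i$.

Suppose that $i^+<\infty$ and $a_{i^+}>\alpha/2$. Then
$$w_{i^+}a_{i^+}>4(h+1)w_i>H_y .$$
The maximizing node at depth $i^+$ lies on the path to $y'$. It is thus a descendant of $z$ and lies off the path to $y$. This contradicts the definition of $H_y$. Therefore $\chi_i=1$, and $a_{i^+}\le\alpha/2$ whenever $i^+<\infty$.

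Let $i'\neq i$ have the same color as $i$. If $i'>i^+$, then $a_{i'}=0$. If $(i')^+<i$, then $a_{(i')^+}\ge\alpha$, so $\chi_{i'}=0$. The function $F_j$ of this color therefore equals $w_ia_i=H_y$. ∎

*Proof of Theorem 3.* All $H_y$ and $F_j$ are at most $W=3(h+1)\Lambda^b$. Define $n$ Lipschitz reference tasks $\bar f_j=\max\{\alpha,F_j\}$. The instance indexed by $y$ has tasks
$$f_0^y=\min\{\bar f_0,H_y\},\qquad f_j^y=\min\{\bar f_j,(W/\alpha)H_y\}\quad(j\ge1).$$
These tasks are nonnegative and vanish at $p_y$.

On $\Omega_y$ we have $f_0^y=H_y$. Outside $\Omega_y$, all tasks equal the reference tasks, and by Lemma 5 one of them equals $H_y$. The gradients of two Lipschitz functions agree almost everywhere on the set where the functions agree.

Rescale the ball to radius 1 and divide all values by $W$. Assumption 1 then holds with the guide obtained from $H_y$. For $\varepsilon<\alpha/W$, every $\varepsilon$-minimizer of the guide or of a task lies in the rescaled $\Omega_y$.

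Choose $y$ uniformly at random. Until an algorithm queries a point of the closed set $\Omega_y$, it behaves as it does on the reference tasks. Since these sets are disjoint, $Q'$ queries succeed with probability at most $Q'/2^h$. Thus $Q'\ge2^{h-1}$ is necessary.

Finally, $\log(W/\alpha)=O(kb\log(b+1))$. We may take $b$ to be a sufficiently small multiple, depending on $n$, of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The bound $h\ge\binom b{n-2}$ completes the proof. ∎

## VII. CONCLUSIONS

This paper shows that tasks can pool their convexity even when the helpful combination is unknown and changes from point to point. For a convex Lipschitz guide and any fixed number of tasks, quasi-polynomially many gradient queries suffice. From four non-smooth tasks onward, quasi-polynomially many are also necessary. Two smooth tasks with a common optimum, convex weights, and a smooth strongly convex guide can be solved in polynomial time.

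Three questions remain open. The exponent of $\log(1/\varepsilon)$ lies between $n-2$ and $O(n^2)$. Algorithm 1 uses a population exponential in $d$, and we do not know whether its running time can be brought down to its query complexity. The lower bound uses non-smooth functions, so a polynomial bound for every fixed number of smooth tasks is not excluded.
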